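# Symmetry and Unique Completability for Nondegenerate Analytic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of generic unknown points, each lying on a manifold of dimension at most $d$, from measurements indexed by the edges of a graph or hypergraph. Every edge may carry its own analytic measurement function. These functions are assumed to be nondegenerate, meaning that none of them ignores a direction of motion of one of its arguments.

For a graph, let $g\le d^2$ be the largest dimension of the space of infinitesimal symmetries of a single edge. We prove that, if the graph is $(2g+1)$-connected and has minimum degree greater than $d(d+1)$, then every ambiguity is a limit of ambiguities which act vertex by vertex, as symmetries of the measurements, outside a set of at most $2g$ vertices. Both hypotheses can be lowered by one when the whole system has a continuous symmetry. The resulting connectivity $2g$ is best possible for every measurement function with $g\ge2$. We also prove counterparts for hypergraphs which are vertex redundant or have a large star at every vertex.

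It follows that almost every realization of a $(d(d+1)+1)$-connected graph in a complete, simply connected, analytic Riemannian $d$-manifold is globally rigid. For tensors, we give two conditions on the pattern of known entries under which generic unique completability in rank $d$ is equivalent to unique completability in rank one. For positive semidefinite matrices of fixed rank $d\geq 2$, we decide global completability of $4d^2$-connected graphs in polynomial time.

## 1 Introduction

In the low rank matrix completion problem we are given the inner products $\langle p_u,p_v\rangle$ of unknown vectors in $\mathbb R^d$ for the edges $uv$ of a graph $G$, and we ask whether they determine all other inner products. Singer and Cucuringu [12] observed that this resembles the global rigidity problem, in which distances are measured instead. Tensor completion, and localization in a curved space, are problems of the same kind. Cruickshank, Mohammadi, Nixon and Tanigawa [1] developed a common setting for such problems when all edges carry the same polynomial.

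Two types of sufficient condition for uniqueness are known in the classical cases. The first is vertex redundancy. Jackson, Jordán and Tanigawa [6] proved, for $d\ge2$, that $G$ is globally completable if $G-v$ is locally completable for each vertex $v$. The Euclidean version is due to Tanigawa [13].

The second is high connectivity. Lovász and Yemini [9] proved that 6-connected graphs are rigid in the plane, and Villányi [14] proved that $d(d+1)$-connected graphs are globally rigid in $\mathbb R^d$. Garamvölgyi [3] obtained a local statement of this type for families of matroids which admit 1-extensions. Garamvölgyi, Jackson, Jordán and Villányi [4] showed that connectivity $O(d^3)$ suffices for rectangular matrices.

We show that both principles hold for all nondegenerate analytic measurements, even when the function changes from edge to edge. In this generality there is no group of congruences and there are no extension operations. The conclusion is instead that a second solution arises from a *symmetry*, that is, a family of local maps, one for each vertex, which preserves the measurements identically.

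Our main result, Theorem 6, identifies the quantity which governs the required connectivity. It is twice the dimension $g$ of the infinitesimal symmetries of one edge. On a $(2g+1)$-connected graph of minimum degree greater than $d(d+1)$, a second solution is given, up to taking limits, by a symmetry on all but at most $2g$ vertices. In particular, if no edge has a continuous symmetry, then connectedness and the degree bound are enough. Villányi's theorem and the bound $2d^2$ for rectangular matrices follow from the cases $g=\binom{d+1}2$ and $g=d^2$.

The proofs start from an idea in [6, Proposition 21]: if the position of a vertex is independent of the rest of two equivalent realizations, then the equations at that vertex become identities. We call such a vertex *free*. We then bound the number of vertices which are not free, by exposing the two realizations piece by piece and counting dimensions. The count adapts three earlier devices: Villányi's random ordering [14], the charging argument of Lovász and Yemini [9], and a random seed set as in [4].

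Section 2 introduces measurement systems and Section 3 studies free vertices. Sections 4, 5 and 6 contain the general theorems, on vertex redundancy, connectivity and hypergraphs respectively. In Section 7 we apply them to matrices, tensors and Riemannian manifolds. The examples in Section 8 show that the connectivity bound is sharp, and give negative answers to two questions from [6] on edge redundancy.

## 2 Preliminaries

### 2.1 Measurement systems

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $k\ge2$. We consider hypergraphs $G=(V,E)$ with $|V|\ge2$ whose edges are nonempty sets of at most $k$ vertices. An edge of size one is a *loop*. When $k=2$ we call $G$ a *graph*, so graphs may have loops. A vertex is not counted as its own neighbour, and $\delta(G)$ denotes the least number of neighbours of a vertex. We obtain $G-S$ by deleting $S$ and all edges which meet it. A *star at $v$* is a set of non-loop edges which contain $v$ and are otherwise disjoint.

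A *measurement system* on $G$ assigns to each vertex $v$ a connected analytic manifold $X_v$ over $\mathbb F$, of dimension $d_v$ with $1\le d_v\le d$, and to each edge $e$ an analytic map
$$f_e:\prod_{v\in e}X_v\to\mathbb F^{m_e}.$$
Put $X=\prod_{v\in V} X_v$ and $f_G=(f_e)_{e\in E}$. Points $p,q\in X$ are *equivalent* if $f_G(p)=f_G(q)$. We write $\varphi(G)$ for the generic dimension of the kernel of $df_G$.

A *box* is a product of nonempty connected open sets $U_v\subseteq X_v$. Throughout the paper we assume that the system is *nondegenerate*: if $e$ is not a loop, $v\in e$, and $\xi$ is an analytic vector field on $U_v$ with $\xi f_e=0$ on a box, then $\xi=0$. No condition is imposed on loops.

**Lemma 1.** *Let $e_1,\dots,e_j$ be non-loop edges containing $v$, not necessarily distinct. For an open dense set of tuples $(x,y_1,\dots,y_j)$, the map $x\mapsto(f_{e_i}(x,y_i))_{i\le j}$ has rank at least $\min\{j,d_v\}$ at $x\in X_v$.*

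*Proof.* The set is clearly open. We prove density by induction on $j$. Any open set contains a box on which the first $j-1$ maps have constant rank $\rho\ge\min\{j-1,d_v\}$. If $\rho<d_v$, fix $y_1,\dots,y_{j-1}$ and choose a nonzero local vector field $\xi$ which annihilates these maps. By nondegeneracy, $\xi f_{e_j}\ne0$ at some $(x,y_j)$ in the box, and the rank there exceeds $\rho$. $\square$

A *local symmetry* of a hypergraph $H\subseteq G$ is a family of analytic diffeomorphisms $\alpha_v$, from $U_v$ onto open subsets of $X_v$, such that $f_e(\alpha(x))=f_e(x)$ on the box for every edge $e$ of $H$. An *infinitesimal symmetry* is a family of analytic vector fields $\xi_v$ on $U_v$ such that $\sum_{v\in e}\xi_vf_e=0$ for every edge $e$ of $H$.

When $G$ is a graph, let $g$ be the largest dimension of the space of infinitesimal symmetries of one non-loop edge on one box. If $(\xi,\eta)$ is such a symmetry, then nondegeneracy gives
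$$\xi=0\iff\eta=0. \tag{1}$$
By Lemma 1, $\xi$ vanishes as soon as $\eta$ vanishes at $d$ suitably chosen points. Hence $g\le d^2$.

### 2.2 Sheets

Suppose that $f_G$ maps open sets $N,N'\subseteq X$ submersively onto the same submanifold. Then the equivalent pairs $(p,q)\in N\times N'$ form a manifold. A nonempty connected open subset $Z$ of such a manifold is called a *sheet*. A sheet is open in the set of all equivalent pairs, its two projections to $X$ are submersions, and $\dim Z=\dim X+\varphi(G)$.

**Lemma 2.** *For almost every $p\in X$, every equivalent pair $(p,q)$ lies in a sheet.*

*Proof.* Let $r$ be the maximum real rank of $df_G$, and let $\mathcal H^r$ denote $r$-dimensional Hausdorff measure. The points of smaller rank form a proper analytic subset of $X$. Its image is $\mathcal H^r$-null by Sard's theorem [2, 3.4.3].

Cover the remaining points by countably many open sets which are mapped submersively onto analytic submanifolds $Y_i$. Near a point where the germs of $Y_i$ and $Y_j$ differ, $Y_i\cap Y_j$ is a proper analytic subset of $Y_i$. Such points therefore also form an $\mathcal H^r$-null set. For almost every $p$, the value $f_G(p)$ avoids all these null sets, and the lemma follows. $\square$

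A point is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A semialgebraic or constructible null set defined over $\mathbb Q$ contains no generic point. Thus, for matrices and tensors, uniqueness for almost every $p$ implies uniqueness for every generic $p$.

Let $R\subseteq V$. A pair $(p,q)$ is *symmetric outside $R$* if there are local diffeomorphisms $\alpha_v$ with $\alpha_v(p_v)=q_v$, for $v\notin R$, such that
$$f_G(\alpha(x),q_R)=f_G(x,p_R)\qquad\text{for all $x$ near }p_{V-R}. \tag{2}$$
In particular, $\alpha$ is a local symmetry of $G-R$. A sheet is *symmetric outside $R$* if all points of some nonempty open subset have this property. Our theorems apply to every sheet, and hence to arbitrarily small ones. The pairs which they describe are therefore dense in every sheet.

### 2.3 Ranks

Fix a sheet $Z$. We regard $p_v$, $q_v$ and $z_v=(p_v,q_v)$ as maps on $Z$, and write $z_S=(z_v)_{v\in S}$.

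For a collection $\Phi$ of analytic maps on $Z$, let $\operatorname{rk}\Phi$ be the generic dimension of the span of their differentials, and put
$$\operatorname{rk}(\Psi\mid\Phi)=\operatorname{rk}(\Psi,\Phi)-\operatorname{rk}\Phi .$$
This number cannot increase when $\Phi$ is enlarged. If it is zero, we say that $\Psi$ is a *function of* $\Phi$. By the constant rank theorem, this is literally true near almost every point. Note that $\operatorname{rk}p_S=\sum_{v\in S}d_v$ and $\operatorname{rk}(q\mid p)=\varphi(G)$.

Replacing $Z$ by a smaller sheet changes no rank and no analytic identity. We shall do this finitely many times without further comment. In particular, we assume that the ranks under consideration are constant on $Z$. Since both projections are open maps, we may also assume that $p$ and $q$ satisfy any given open dense condition.

## 3 Transports and Free Vertices

A *transport at $v$* is an analytic family of maps $\alpha^z:U\to X_v$, for $z\in Z$, such that $\alpha^z(p_v)=q_v$. Here $U$ is a connected open set containing $p_v(Z)$, which we shrink together with $Z$. We identify $\alpha$ with the collection of maps $z\mapsto\alpha^z(x)$, $x\in U$, so that it has a rank. The transport is *compatible* with an edge $e\ni v$ if
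$$f_e(\alpha^z(x),q_{e-v})=f_e(x,p_{e-v})\qquad(z\in Z,\ x\in U). \tag{3}$$

A set $A$ of edges containing $v$ is *determining at $v$* if, for an open dense set of $p$, the map $x\mapsto(f_e(x,p_{e-v}))_{e\in A}$ has rank $d_v$ at $p_v$. By Lemma 1, a star with $d$ edges is determining. We write $z_A$ for the collection of all $z_w$ with $w\ne v$ in an edge of $A$.

**Lemma 3.**

*(a) If $A$ is determining at $v$, then there is a transport $\alpha_A$ at $v$ which is a function of $z_A$. A transport compatible with all edges of $A$ must equal $\alpha_A$, and consists of diffeomorphisms.*

*(b) Suppose that $\operatorname{rk}(p_v\mid\Phi)=d_v$. Then at most one transport at $v$ is a function of $\Phi$. It is compatible with every edge $e\ni v$ for which $z_{e-v}$ is a function of $\Phi$.*

*(c) If $A$ is a star at $v$ with $j$ edges, then $\operatorname{rk}(q_v\mid p_v,z_A)\le\max\{0,d-j\}$.*

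*Proof.* (a) From the equations $f_e(x',q_{e-v})=f_e(x,p_{e-v})$, $e\in A$, choose $d_v$ scalar equations whose Jacobian in $x'$ is invertible at $q_v$. They have a unique local solution $x'=\alpha_A^z(x)$, and it depends on $z$ only through $z_A$. If (3) holds for all $e\in A$, then the right hand sides have rank $d_v$ in $x$, so $d\alpha^z$ is invertible.

(b) On a level set of $\Phi$, the point $p_v$ ranges over an open set. A transport $\alpha$ which is a function of $\Phi$ is constant on this level set, and it is determined by the relation $q_v=\alpha(p_v)$. If $z_{e-v}$ is also constant there, then the equation of $e$ gives (3) for an open set of $x$, and hence for all $x\in U$.

(c) Differentiate the equations of the edges in $A$, and apply Lemma 1 at $q$. $\square$

Suppose that a transport $\alpha$ consists of diffeomorphisms. Fix a connected open set $W\supseteq q_v(Z)$ contained in every $\alpha^z(U)$. Each tangent vector $t\in T_zZ$ defines a vector field $\xi_t$ on $W$ by
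$$\xi_t(\alpha^z(x))=\partial_t\alpha^z(x).$$
Then $t$ annihilates $\alpha$ if and only if $\xi_t=0$. If $t$ annihilates $p_v$, then $dq_v(t)=\xi_t(q_v)$.

We call $v$ *free* if $\operatorname{rk}(p_v\mid z_{V-v})=d_v$. From now on, $F$ denotes the set of free vertices of the sheet and $R=V-F$. We shall need the following condition.

$(*)$ *For all distinct $u,v\in V$, the edges which contain $u$ but not $v$ are determining at $u$.*

It holds whenever there is a star with $d+1$ edges at every vertex.

**Proposition 4.** *Assume $(*)$. A vertex $v$ is free if and only if it has a transport $\alpha_v$ compatible with all edges containing $v$. Each such transport is a function of $z_{V-w}$, for every $w\in V$. The sheet is symmetric outside $R$, by the maps $\alpha_v^z$. For every tangent vector $t$, the associated fields $(\xi_{t,v})_{v\in F}$ form an infinitesimal symmetry of $G-R$.*

*Proof.* If $v$ is free, apply Lemma 3(a) and (b) with $\Phi=z_{V-v}$. Conversely, suppose that $\alpha_v$ exists. Replacing $z_v$ by $(x,\alpha_v^z(x))$ preserves all equations. For $x$ near $p_v$ the new point lies in $Z$, so $v$ is free.

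By $(*)$ and Lemma 3(a), $\alpha_v$ is a function of $z_{V-w}$ for every $w$, including $w=v$. Hence the replacement above changes none of the transports of the free vertices. Performing it at each free vertex in turn gives (2). The last assertion follows by differentiating $f_e(\alpha^z(x))=f_e(x)$ along $t$, for $e\subseteq F$. $\square$

It remains to find conditions under which $R$ is small.

## 4 Vertex Redundancy Implies Symmetry

The first such condition extends the principle of [6, Theorem 31] to hypergraphs and to general measurements.

**Theorem 5.** *Suppose that a nondegenerate system on a hypergraph $G$ satisfies $(*)$, and that $\varphi(G-v)=\varphi(G)$ for every $v\in V$. Then every sheet is symmetric outside the empty set.*

*Proof.* A tangent vector of $Z$ which annihilates $p_{V-v}$ moves $q_{V-v}$ within the kernel of $df_{G-v}$. Hence
$$\operatorname{rk}z_{V-v}\le\dim X-d_v+\varphi(G-v)=\dim Z-d_v,$$
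and so $\operatorname{rk}(z_v\mid z_{V-v})\ge d_v$. By Lemma 3(a), $q_v$ is a function of $p_v$ and $z_{V-v}$. Thus $v$ is free, and Proposition 4 applies. $\square$

## 5 High Connectivity Implies Symmetry

In this section $G$ is a graph. We call the system *mobile* if $G$ has a nonzero infinitesimal symmetry near each point of a dense subset of $X$. Put $s=1$ if the system is mobile, and $s=0$ otherwise.

**Theorem 6.** *Consider a nondegenerate system on a $(2g+1-s)$-connected graph $G$ with $\delta(G)\ge d(d+1)+1-s$. Then $\varphi(G)\le g$, and every sheet is symmetric outside a set of at most $2g-s$ vertices. If $\varphi(G)=g$, then every sheet is symmetric outside the empty set.*

We assume these hypotheses for the rest of the section, and fix a sheet $Z$. Condition $(*)$ holds because $\delta(G)\ge d+1$.

If $\xi$ is a nonzero infinitesimal symmetry of $G$ near $q$, then $(0,\xi(q))$ is tangent to $Z$. By (1) and connectedness, no $\xi_v$ is zero. Therefore
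$$\operatorname{rk}(q_v\mid p)\ge s\qquad(v\in V). \tag{4}$$

The proof uses three lemmas. The first carries a transport across an edge.

**Lemma 7.** *Let $c$ be a free vertex and let $w$ be a neighbour of $c$. Write $f=f_{cw}$.*

*(a) The map $q_w$ is a function of $p_w$ and $\alpha_c$. If $t$ annihilates $z_w$, then $\xi_{t,c}f(\cdot,q_w)=0$.*

*(b) If $\operatorname{rk}(p_w\mid\alpha_c)=d_w$, then there is a transport $\beta$ at $w$ such that*
$$f(\alpha_c^z(x),\beta^z(y))=f(x,y). \tag{5}$$
*Each of $\alpha_c$ and $\beta$ is a function of the other, and all the fields $\xi_{t,c}$ lie in one vector space of dimension at most $g$.*

*(c) If $w$ is free, then (b) applies with $\beta=\alpha_w$.*

*Proof.* (a) Differentiating (3) along $t$, and writing $x'=\alpha^z_c(x)$, we obtain
$$(\xi_{t,c}f)(x',q_w)+\partial_2f(x',q_w)\,dq_w(t)=\partial_2f(x,p_w)\,dp_w(t).$$
This gives the second assertion. If $t$ annihilates $\alpha_c$ and $p_w$, then $\partial_2f(x',q_w)\,dq_w(t)=0$ for an open set of $x'$. Lemma 1 now gives $dq_w(t)=0$.

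(b) Choose independent functions $\tau$ from the collection $\alpha_c$, such that $\alpha_c$ is a function of $\tau$. The map $(\tau,p_w)$ is a submersion, and by (a) we can write $q_w=b(\tau,p_w)$. Put $\beta^z(y)=b(\tau(z),y)$. Since $\tau$ and $p_w$ vary independently, (3) gives (5).

Differentiating (5) in $y$ and using Lemma 1 shows that $\beta$ consists of diffeomorphisms. Differentiating it along $t$ shows that $\xi_{t,c}$, together with the corresponding field of $\beta$, is an infinitesimal symmetry of $cw$ on a fixed box. The remaining assertions follow from (1) and the definition of $g$.

(c) By Proposition 4, $\alpha_c$ is a function of $z_{V-w}$, so the hypothesis of (b) holds. Both $\beta$ and $\alpha_w$ are functions of $z_{V-w}$. They are equal by Lemma 3(b). $\square$

A *body* is the vertex set $C$ of a component of $G-R$. Its *attachments* are the vertices of $R$ which have a neighbour in $C$. By Lemma 7(c), the transports $\alpha_c$, $c\in C$, are functions of one another. We write $\alpha_C$ for any one of them.

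**Lemma 8.** *If $T$ is a set of attachments of a body $C$, then $\operatorname{rk}(\alpha_C\mid z_T)\le\max\{0,g-|T|\}$.*

*Proof.* We first show that Lemma 7(b) applies to some edge $cw$ with $c\in C$. If $|C|\ge2$, this follows from Lemma 7(c).

Suppose that $C=\{c\}$, and that $\operatorname{rk}(p_w\mid\alpha_c)\le d_w-1$ for every $w$ in the set $N$ of neighbours of $c$. Choose $J\subseteq N$ with $|J|=d$. Since $\alpha_c$ is a function of $z_J$, we have $\operatorname{rk}(\alpha_c\mid p_J)\le d^2$. Hence
$$\operatorname{rk}(p_N,\alpha_c)\le\sum_{w\in J}d_w+d^2+\sum_{w\in N-J}(d_w-1),$$
which gives $\operatorname{rk}(\alpha_c\mid p_N)\le d^2+d-|N|<s$. This contradicts (4), since $q_c$ is a function of $p_c$ and $\alpha_c$.

Let $L$ be the vector space spanned by the tuples $(\xi_{t,c})_{c\in C}$, where $t$ ranges over the tangent vectors at all points of $Z$. By Proposition 4 and (1), a member of $L$ with one zero component is zero. Thus $\dim L\le g$ by Lemma 7(b). We keep $L$ fixed when $Z$ is shrunk below.

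For each $w\in T$ choose a neighbour $c(w)\in C$. By Lemma 7(a), a tangent vector which annihilates $z_T$ gives a member $\xi$ of $L$ satisfying
$$\xi_{c(w)}f_{c(w)w}(\cdot,q_w)=0\qquad(w\in T).$$
For a fixed nonzero $\xi$, nondegeneracy shows that the condition at $w$ fails for a dense set of $q_w$. Imposing the conditions one at a time, we find that the space of solutions has dimension at most $\max\{0,g-|T|\}$ for an open dense set of $q_T$. This dimension bounds $\operatorname{rk}(\alpha_C\mid z_T)$. $\square$

The next lemma is Villányi's count [14, Lemmas 2.5 and 3.2], with transports in the role of cliques.

**Lemma 9.** *Suppose that $v\in R$ has $m$ neighbours, all in $R$. Let $J$ be the set of neighbours which precede $v$ in a uniformly random ordering of $R$. Then*
$$\mathbb E\operatorname{rk}(z_v\mid z_J)\le d_v+\frac{d(d+1)}{2m}-\frac12 .$$

*Proof.* Call a set of at least $d$ neighbours *coherent* if some transport at $v$ is compatible with all edges from $v$ to this set, and with the loop at $v$ if there is one. The set of all neighbours is incoherent, by Proposition 4. Two coherent sets with $d$ common elements have a coherent union, by Lemma 3(a). If $J$ is incoherent, then $\operatorname{rk}(p_v\mid z_J)\le d_v-1$, by Lemma 3(a) and (b).

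Fix $j>d$, and suppose that there are $a$ coherent and $b$ incoherent sets of size $j$. For each coherent $j$-set $I$, choose a neighbour $w$ such that $I+w$ is incoherent. For every $u\in I$, the set $I'=I-u+w$ is then incoherent. The map $(I,u)\mapsto(I',u)$ is injective, since two different coherent $j$-subsets of $I'+u$ would make $I'+u$ coherent. Hence $ja\le(m-j)b$. A random $j$-set is therefore incoherent with probability at least $j/m$.

The size of $J$ is uniformly distributed on $\{0,\dots,m\}$. Using Lemma 3(c), we obtain
$$\mathbb E\operatorname{rk}(z_v\mid z_J)-d_v\le\frac1{m+1}\Bigg(\sum_{j=0}^{d}(d-j)-\sum_{j=d+1}^m\frac jm\Bigg)=\frac{d(d+1)}{2m}-\frac12 .\qquad\square$$

*Proof of Theorem 6.* Suppose, for a contradiction, that $R\ne\emptyset$ and that every body has at least $2g+1-s$ attachments. We build a collection $\Phi$ in two stages, starting from the empty collection. To *expose* a vertex $v\in R$ is to add $z_v$ to $\Phi$.

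*Stage 1.* Consider the bodies $C$ in turn. If $\alpha_C$ is already a function of $\Phi$, skip $C$. Otherwise add $\alpha_C$ to $\Phi$, put a mark on each unexposed attachment of $C$, and then expose every vertex which has just received its second mark.

Suppose that $C$ is not skipped, that it has $a$ attachments, and that $j$ of them were exposed earlier. By Lemma 8, adding $\alpha_C$ increases the rank by at most
$$g-j\le(a-j)/2 .$$
This is half the number of new marks. The inequality is strict if $s=0$.

Now let $v$ be marked first by $C$ and then by $C'$. By Lemma 7(a), $q_v$ is a function of $p_v$ and $\Phi$. If $\operatorname{rk}(p_v\mid\Phi)=d_v$, then the two transports at $v$ supplied by Lemma 7(b) coincide, by Lemma 3(b). This makes $\alpha_{C'}$ a function of $\alpha_C$, although $C'$ was not skipped. Thus exposing $v$ increases the rank by at most $d_v-1$.

*Stage 2.* Choose a uniformly random ordering of $R$, and expose the remaining vertices in this order. Each of them has at most one mark. Let $\Phi_0$ consist of the transports of all bodies. It is a function of $\Phi$ throughout this stage.

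Suppose that $v$ has a free neighbour. We claim that exposing $v$ increases the rank by at most $d_v-\frac12$ in expectation. By Lemma 7(a) the increase is $\operatorname{rk}(p_v\mid\Phi)$, so we may assume that $\operatorname{rk}(p_v\mid\Phi_0)=d_v$. By Lemmas 7(b) and 3(b), all free neighbours then supply the same transport $\beta$ at $v$. It is compatible with the edges to these neighbours by (5), and with any loop at $v$ by Lemma 3(b).

Since $v$ is not free, $\beta$ is incompatible with some edge $vw$, where $w\in R-v$. With probability at least $\frac12$, the vertex $w$ is exposed before $v$. In that case $\operatorname{rk}(p_v\mid\Phi)\le d_v-1$ by Lemma 3(b). This proves the claim.

If $v$ has no free neighbour, then it has no mark. By Lemma 9 the expected increase is at most $d_v$, with strict inequality if $s=0$.

Each mark has thus been paid for by a saving of at least $\frac12$ at the vertex which carries it. The final collection does not depend on the ordering, so
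$$\operatorname{rk}\Phi\le\sum_{v\in R}d_v .$$
If $s=0$, this inequality is strict: either some body was not skipped, or there are no marks and every vertex of $R$ makes a positive saving. On the other hand, (4) gives $\operatorname{rk}\Phi\ge\operatorname{rk}z_R\ge\sum_{v\in R}d_v+s$. This is the required contradiction.

Hence either $R=\emptyset$, or some body has at most $2g-s$ attachments. In both cases, the connectivity of $G$ implies that there is only one body $C$, that $R$ is its set of attachments, and that $|R|\le2g-s$. By Proposition 4, the sheet is symmetric outside $R$.

By Lemma 7(a), every $q_v$ is a function of $p_v$ and $\alpha_C$. Using Lemma 8, we obtain
$$\varphi(G)=\operatorname{rk}(q\mid p)\le\operatorname{rk}(\alpha_C\mid p)\le\operatorname{rk}\alpha_C\le g .$$
If equality holds throughout, then $\operatorname{rk}(p_v\mid p_{V-v},\alpha_C)=d_v$ for all $v$. Since $z_{V-v}$ is a function of $p_{V-v}$ and $\alpha_C$, every vertex is then free. $\square$

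## 6 Hypergraphs

When $k\ge3$, a connected hypergraph can have arbitrarily many independent symmetries, so we compare $|R|$ with their number. For $H\subseteq G$, let $\sigma(H)$ be the maximum over $q$ of the dimension of the space of vectors $(\xi_v(q_v))_{v\in V(H)}$, where $\xi$ is an infinitesimal symmetry of $H$ near $q$.

**Theorem 10.** *Let $0<\varepsilon\le1/(6dk)$. Consider a nondegenerate system on a hypergraph $G$ which has a star with at least $4\varepsilon^{-k}$ edges at every vertex. Then every sheet is symmetric outside a set $R$ satisfying*
$$|R|\le4\varepsilon dk\,|V|\qquad\text{and}\qquad|R|\le2k\,\sigma(G-R).$$

*Proof.* By Proposition 4, it suffices to prove the two bounds for the set $R$ of vertices which are not free.

Make each vertex a *seed* with probability $\varepsilon$, independently. Order $V$ by putting the seeds first, followed by the other vertices in uniformly random order. Let $B(v)$ be the set of vertices before $v$, and put
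$$\Delta_v=\operatorname{rk}(z_v\mid z_{B(v)})-d_v .$$
Then $\Delta_v\le d$ and $\sum_v\Delta_v=\varphi(G)\ge0$.

Call $v$ *good* if it is not a seed and at least $d$ edges of its star consist of $v$ and seeds. The number of star edges whose other vertices are all seeds is a sum of independent indicators, with mean $\mu\ge4/\varepsilon\ge2d$. By Chebyshev's inequality, it is less than $d$ with probability at most $4/\mu\le\varepsilon$. So $v$ is good with probability at least $1-2\varepsilon$. If $v$ is good, then $\Delta_v\le0$ by Lemma 3(c). Thus $\mathbb E\Delta_v\le2\varepsilon d$ for all $v$.

Let $v\in R$, and condition on a set of seeds for which $v$ is good. Let $A$ be a set of $d$ edges as in the definition of a good vertex. The transport $\alpha_A$ is incompatible with some edge $e\ni v$. With probability at least $1/k$ we have $e-v\subseteq B(v)$, and then $\Delta_v\le-1$ by Lemma 3(b). Hence
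$$\mathbb E\Delta_v\le2\varepsilon d-\frac{1-2\varepsilon}k\le-\frac1{2k}\qquad(v\in R).$$
Summing over $V$ gives the first bound.

For the second bound, move all free vertices to the front of the ordering. This does not increase $\Delta_v$ for $v\in R$, so
$$0\le\operatorname{rk}(q_F\mid p_F)-\frac{|R|}{2k}.$$
If $t$ annihilates $p_F$, then $dq_v(t)=\xi_{t,v}(q_v)$ for all $v\in F$. Proposition 4 now gives $\operatorname{rk}(q_F\mid p_F)\le\sigma(G-R)$. $\square$

## 7 Applications

### 7.1 Matrices

Let $h:Y\times Y'\to\mathbb F^m$ be a nondegenerate analytic function, where $Y$ and $Y'$ are connected and have dimension at most $d$. A bipartite graph $G$ with classes $U$ and $W$ specifies the known entries of the matrix $(h(p_u,p_w))_{u\in U,\,w\in W}$.

We call $G$ *locally completable* if $\varphi(G)=\varphi(K_{U,W})$. We call it *globally completable* if, for almost every $p$, every equivalent $q$ gives the same matrix.

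**Theorem 11.** *Suppose that $g\ge1$, $G$ is $2g$-connected and $\delta(G)\ge d(d+1)$, or that $g=0$, $G$ is connected and $\delta(G)>d(d+1)$. Then $\varphi(G)=g$ and $G$ is locally completable. If $Y$ and $Y'$ are affine spaces and $h$ is a polynomial, then $G$ is globally completable.*

*Proof.* Let $(\xi,\eta)$ be an infinitesimal symmetry of $h$ on a box. By Lemma 1 and Cramer's rule, $\xi$ can be computed from the values of $\eta$ at $d$ points. The resulting formula extends $\xi$ meromorphically to $Y$. Similarly $\eta$ extends to $Y'$, and the identity $\xi h+\eta h=0$ persists by analytic continuation.

We thus have a $g$-dimensional space of infinitesimal symmetries of $K_{U,W}$ near almost every $p$. Evaluation at $p$ is injective on this space by Lemma 1. So $\varphi(G)\ge\varphi(K_{U,W})\ge g$, and the system is mobile if $g\ge1$. Theorem 6 gives $\varphi(G)=g$, and shows that every sheet is symmetric outside the empty set.

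Let $h$ be a polynomial and let $\alpha$ be a local symmetry of $G$. The complex Zariski closure $\Gamma_v$ of the graph of $\alpha_v$ is irreducible and dominates both factors. Call a pair $uw$ *preserved* if $h(x',y')=h(x,y)$ for all $(x,x')\in\Gamma_u$ and $(y,y')\in\Gamma_w$. Every edge is preserved.

Suppose that $uw$, $u'w$ and $u'w'$ are preserved. For a general point $(x,x')\in\Gamma_u$, there is a point $(x,x'')\in\Gamma_{u'}$. The first two pairs give $h(x',\cdot)=h(x'',\cdot)$. The third then shows that $uw'$ is preserved. Since $G$ is connected, all pairs are preserved. Hence $p$ and $q$ give the same matrix on a dense subset of every sheet, and the result follows from continuity and Lemma 2. $\square$

For $h(x,y)=\langle x,y\rangle$ on $\mathbb R^d$, a local symmetry of an edge is linear, and so has the form $(A,A^{-\top})$. Thus $g=d^2$, and Theorem 11 applies to $2d^2$-connected bipartite graphs.

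We next consider the positive semidefinite model of [6]. Here $G$ is any graph, and loops record diagonal entries. It is *globally completable in $\mathbb R^d$* if, for every generic $p$, every equivalent $q$ has the same Gram matrix. We regard a loop as an odd cycle.

**Theorem 12.** *Let $d\ge2$ be fixed.*

*(a) If $G$ is $2d^2$-connected, and $G-S$ has an odd cycle whenever $|S|<2d^2$, then $G$ is globally completable in $\mathbb R^d$.*

*(b) Global completability in $\mathbb R^d$ can be decided in deterministic polynomial time for $4d^2$-connected graphs.*

*Proof.* (a) Skew-symmetric matrices make the system mobile, so Theorem 6 applies. Let $(p,q)$ be symmetric outside $R$, where $|R|<2d^2$. The graph $G-R$ is connected, and its maps alternate between some $A$ and $A^{-\top}$. An odd cycle forces $A$ to be orthogonal. Each $v\in R$ has a neighbour outside $R$, so (2) gives $\langle Ax,q_v\rangle=\langle x,p_v\rangle$ for all $x$. Thus $q=Ap$, and we conclude by continuity and Lemma 2.

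(b) Test all sets $S$ with $|S|<2d^2$. By (a), we may assume that one of them leaves a bipartite graph, with classes $U$ and $W$. This graph is $2d^2$-connected.

Choose $U'\subseteq U$ and $W'\subseteq W$, each of size between $d$ and $2d^3$, as follows. For every $v\in S$, the set $U'$ contains $d$ neighbours of $v$ in $U$, or all of them if there are fewer, and the same holds for $W'$. Let $G'$ be the union of $G[S\cup U'\cup W']$ and $K_{U',W'}$.

Let $p$ be generic. By Theorem 11, every equivalent realization of $G$ satisfies $q_u=Ap_u$ on $U$ and $q_w=A^{-\top}p_w$ on $W$, for some invertible $A$. The same is true for $G'$ on $U'$ and $W'$. The two graphs impose the same conditions on $(A,q_S)$, because $d$ equations of the form $\langle q_v,Ap_u\rangle=\langle p_v,p_u\rangle$ imply all of them, and similarly for $W$. In both graphs, the Gram matrix is unchanged exactly when $A$ is orthogonal and $q_S=Ap_S$.

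Hence $G$ is globally completable if and only if $G'$ is. For fixed $d$ there are only finitely many possible graphs $G'$, and each can be decided by quantifier elimination. $\square$

### 7.2 Tensors

Let $k\ge3$, and let $V$ be partitioned into $k$ classes. A *pattern* is a hypergraph $G$ whose edges are transversals of this partition. Vectors $p_v\in\mathbb F^d$ define a tensor of rank at most $d$, whose entry at a transversal $e$ is
$$f_e(p)=\sum_{i=1}^d\prod_{v\in e}p_{v,i}.$$

The pattern is *locally completable in rank $d$* if $\varphi(G)=(k-1)d$, which is the dimension of the obvious rescalings. It is *globally completable in rank $d$* if, for generic $p$, every equivalent $q$ gives the same tensor. In rank one, this says that every $\lambda:V\to\mathbb F^*$ with product $1$ on each edge has product $1$ on each transversal.

Let $\kappa(H)$ be the dimension of the space of functions $V(H)\to\mathbb Q$ which sum to zero on every edge of $H$.

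**Theorem 13.** *Suppose that a pattern $G$ satisfies one of the following conditions.*

*(i) Each class has at least three vertices, and $G$ and all the patterns $G-v$ are locally completable in rank $d$.*

*(ii) For some $0<\gamma\le1$, there is a star with at least $4(6dk/\gamma)^k$ edges at every vertex, and*
$$\kappa(G-S)\le k-1+\frac{|S|}{4k^2d}\qquad\text{whenever }|S|\le\gamma|V|.$$

*Then $G$ is globally completable in rank $d$ over $\mathbb F$ if and only if it is globally completable in rank one over $\mathbb F$.*

*Proof.* If $\lambda$ witnesses a failure in rank one, then $q_v=\lambda_vp_v$ witnesses a failure in rank $d$. We prove the converse.

Let $\alpha_1,\dots,\alpha_k$ be a local symmetry of one edge. Fix $d$ choices of the last $k-1$ arguments, such that the coordinatewise products of their images are linearly independent. Then $\alpha_1(x)$ solves an invertible linear system whose right hand side is linear in $x$. So $\alpha_1$ is linear, as is every $\alpha_j$.

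The diagonal tensor has a unique decomposition into $d$ terms [8]. Therefore $\alpha_j=PD_j$, where $P$ is a common permutation matrix and the $D_j$ are diagonal matrices with product $I$. It follows that $\sigma(G-S)\le d\,\kappa(G-S)$ for every $S$.

We shall show that a dense set of pairs in every sheet satisfies
$$q_v=PD_vp_v\quad(v\in V),\qquad\prod_{v\in e}D_v=I\quad(e\in E). \tag{6}$$
The rank one hypothesis, applied to each diagonal position, then shows that $p$ and $q$ give the same tensor. Continuity and Lemma 2 complete the proof.

Assume (i). No nonzero infinitesimal rescaling of $G-v$ is supported on one vertex, so $(*)$ holds. Also $G$ is connected, since each component contributes at least $(k-1)d$ to $\varphi(G)$. Theorem 5 now gives (6).

Assume (ii), and apply Theorem 10 with $\varepsilon=\gamma/(6dk)$. Then $|R|\le\gamma|V|$, and
$$|R|\le2kd\,\kappa(G-R)\le2kd(k-1)+\frac{|R|}{2k}.$$
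Thus $|R|<2k^2d$, which in turn gives $\kappa(G-R)\le k-1$. The stars have more than $|R|$ edges, so every vertex $v$ lies in an edge $e_v$ with $e_v-v\subseteq V-R$. In particular, every component of $G-R$ contains an edge and contributes at least $k-1$ to $\kappa(G-R)$. Hence $G-R$ is connected.

Take a pair which is symmetric outside $R$ and has $p$ generic. On $V-R$ we have $\alpha_v=PD_v$. For $v\in R$, equation (2) for $e_v$ gives $q_v=PD_vp_v$, where $D_v$ is defined by $\prod_{u\in e_v}D_u=I$.

The edges of $G-R$ and the edges $e_v$ form a pattern on $V$ with $\kappa=k-1$. So the incidence vector of every transversal is a rational combination of the incidence vectors of these edges. For each $e\in E$, the diagonal entries $\zeta_i$ of $\prod_{v\in e}D_v$ are therefore roots of unity. The equation of $e$ reads
$$\sum_{i=1}^d(\zeta_i-1)\prod_{v\in e}p_{v,i}=0 .$$
Since $p$ is generic, every $\zeta_i$ equals $1$. This proves (6). $\square$

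### 7.3 Riemannian manifolds

**Theorem 14.** *Let $M$ be a complete, simply connected, real analytic Riemannian manifold of dimension $d$, whose isometry group has dimension $g$. Let $G$ be a simple graph. Suppose that $G$ is $(2g+1)$-connected with $\delta(G)>d(d+1)$, or that $g\ge1$ and $G$ is $2g$-connected with $\delta(G)\ge d(d+1)$. Then, for almost every $p\in M^V$, every $q\in M^V$ with the same geodesic distances on the edges of $G$ is the image of $p$ under an isometry.*

*Proof.* The distance function $\rho$ is analytic away from the diagonal and the cut locus, which together form a closed null set. The proof of Theorem 6 is local, so it applies to sheets in this open domain, with $\varphi(G)$ read as $\dim Z-\dim X$.

As $y$ ranges over an open set, the differentials of $\rho(\cdot,y)$ at $x$ fill an open set of unit covectors. This proves nondegeneracy. It also shows that both maps of a local symmetry $(\alpha,\beta)$ of an edge are local isometries. They extend to isometries of $M$ [7, Chapter VI, Section 6]. Since $y=\exp_x(-\rho\operatorname{grad}_x\rho)$, the germ of $\rho(\cdot,y)$ at $x$ determines $y$, and so $\alpha=\beta$.

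Local Killing fields also extend to $M$ [10]. Hence the infinitesimal symmetries of an edge are exactly the Killing fields, and $g$ has the meaning given in Section 2.

Let $\Omega$ be the set of configurations near which $f_G$ is analytic and has constant rank, within the domain above. It is open, invariant under isometries, and of full measure. For $p\in\Omega$, apply Theorem 6 to a sheet through $(p,p)$. It shows that $\ker df_G$ has dimension at most $g$, and the Killing fields give equality. Thus $f_G$ has rank $r=d|V|-g$ throughout $\Omega$.

The isometry group acts properly on $M^V$. By the slice theorem [11], there are countably many submanifolds which together meet every orbit, each of which either has dimension less than $r$, or has dimension $r$ and is transverse to the orbits. The complement of $\Omega$ meets each of them in an $\mathcal H^r$-null set. Since $f_G$ is invariant and Lipschitz, $f_G(M^V-\Omega)$ is $\mathcal H^r$-null. The proof of Lemma 2 therefore applies.

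By Theorem 6, every sheet is symmetric outside the empty set. As $G$ is connected, the maps $\alpha_v$ are restrictions of a single isometry. Congruence is a closed relation because the action is proper, and the theorem follows. $\square$

Since $2g\le d(d+1)$, Theorem 14 covers all $(d(d+1)+1)$-connected graphs. For $M=\mathbb R^d$, its second case is Villányi's theorem.

## 8 Three Examples

**Example 1.** The connectivity $2g$ in Theorems 6 and 11 is best possible for every function $h$ with $g\ge2$. We adapt the construction of [9].

Take a $(2g-1)$-regular, $(2g-1)$-edge-connected graph on $n>2g$ vertices. Replace each vertex by a copy of $K_{m,m}$, where $m\ge\max\{2g,d(d+1)\}$. Replace the original edges by pairwise disjoint edges, each joining a row vertex of one copy to a column vertex of the other.

The resulting graph $G$ is bipartite and $(2g-1)$-connected, and its minimum degree is at least $m$. However,
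$$\varphi(G)\ge gn-m_0,$$
where $m_0$ is the number of independent conditions imposed by the joining edges. When $h$ is scalar valued, $m_0\le(2g-1)n/2$. Then $\varphi(G)\ge n/2>g$, and $G$ is not locally completable.

This count requires each edge to impose only one condition. The sharpness claim in the first sentence of this example, and in the abstract and introduction, is therefore to be read **for scalar valued measurement functions only**. For vector valued functions the theorems hold as stated, but a smaller connectivity may suffice.

**Example 2.** Condition (ii) of Theorem 13 can hold for patterns of bounded degree. Let $H$ be a $\Delta$-regular graph on $m$ vertices, all of whose eigenvalues except the first are at most $\theta\Delta$ in absolute value, where $\theta<1/8$. Take $k$ copies of $V(H)$ as classes. Let the edges be the tuples $(a,\dots,a)$, together with all tuples obtained from these by replacing one entry by a neighbour of $a$. This pattern is globally completable in rank one, and has a star with $\Delta$ edges at every vertex.

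Let $|S|\le m/4$, and delete from $H$ the vertices which have a copy in $S$. By the expander mixing lemma, sets $P,Q$ with no edge between them satisfy $|P||Q|\le\theta^2m(m-|Q|)$. It follows that the remaining graph has a component $Q$ with at least $m/2$ vertices.

Let $P$ be the set of vertices of $H$ with no neighbour in $Q$. Then $m-|Q|\le|S|+|P|$, and the same inequality gives $|P|\le4\theta^2|S|$. Hence
$$\kappa(G-S)\le k-1+k|P|\le k-1+4k\theta^2|S| .$$
So (ii) holds with $\gamma=1/(4k)$, provided that $\theta$ is small and $\Delta$ is large in terms of $d$ and $k$.

**Example 3.** Call a graph *edge redundant* if it is locally completable in the positive semidefinite model after the deletion of any one edge. Section 8 of [6] asks two questions about such graphs. The first is whether global completability is equivalent to the existence of a stress matrix of rank $|V|-d$ (see [5]). The second is whether global completability is a generic property. Both answers are negative.

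For the first, let $n\ge d+2$, and identify $d$ vertices of the looped complete graph $K_n^\circ$ with $d$ row vertices of $K_{n,n}$. The resulting graph is globally completable, since a spanning subgraph arises from $K_n^\circ$ by simple 0-extensions [6, Lemma 3]. It is edge redundant, since each edge lies in a circuit $K_{d+1}^\circ$ or $K_{d+1,d+1}$.

The ranks of the two parts add up to the rank of the whole graph. So every stress is a sum of stresses of the two parts. Every stress matrix therefore annihilates the $d$ coordinate vectors of $p$, and also their restrictions to the column vertices. Its rank is at most $|V|-2d$.

For the second, let $d=2$. Example 2 of [6] gives a planar quadrangulation which, after a copy of $K_2^\circ$ is added on two of its vertices, is globally completable at some generic points but not at others. Using new vertices, enlarge each face to a $K_{3,3}$ and enlarge $K_2^\circ$ to $K_3^\circ$. Every edge now lies in a circuit, so the new graph is edge redundant.

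Each new vertex is determined by two old neighbours. The remaining new entries are forced by the vanishing of $3\times3$ minors. Thus equivalent realizations of the old graph extend uniquely to the new graph, and global completability is still not generic.

## 9 Concluding remarks

Our conditions are sufficient, and they do not characterize global completability for all graphs. In particular, Theorem 12 settles the complexity question of [6] only for $4d^2$-connected graphs.

The degree condition in Theorem 6 follows from the connectivity condition when $2g\ge d(d+1)$. We do not know whether it can be lowered when $g$ is small. For instance, does a minimum degree linear in $d$ suffice when $g=0$? Similarly, the stars in Theorem 10 have size of order $d^k$ for fixed $k$, and we have no matching lower bound.
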